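\documentclass[reqno,letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\C{\mathbb C}\def\E{\mathbb E}\def\P{\mathbb P}
\def\A{\mathcal A}\def\D{\mathcal D}\def\W{\mathcal W}\def\cE{\mathcal E}\def\cL{\mathcal L}
\def\q{\mathbf q}\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{The Uniform Local Limit Threshold and Localization of Eigenvectors for Polynomials in Two Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a regularity condition, Ho proved a local limit theorem and eigenvector delocalization for self-adjoint polynomials $P(C_N,U_ND_NU_N^*)$, with $U_N$ Haar unitary and $C_N,D_N$ deterministic and diagonal. We determine how far both results extend to diagonal matrices chosen after $U_N$ is known. We assume the same condition and a positive limiting density. The local limit theorem holds simultaneously for all diagonal matrices within $1/\log N$ of the given ones if and only if the window is much longer than $\sqrt{\log N/N}$. When the entries of $C_N$ are the quantiles of a bounded density, reordering them already breaks it on all shorter windows. When both limiting spectral laws are atomless and $N^{-1/5}\le\eps_N\to0$, a diagonal perturbation of norm $\eps_N$ can put mass of order $\eps_N$, and no more, on one coordinate of a bulk eigenvector.
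\end{abstract}

\tableofcontents

\section{Introduction}

Let $U_N$ be Haar distributed on $U(N)$, and let $C_N,D_N$ be deterministic real diagonal matrices converging strongly in distribution to free variables $c,d$. Put $d_N=U_ND_NU_N^*$ and $X_N=P(C_N,d_N)$, where $P\in\C\langle x_1,x_2\rangle$ is self-adjoint. Ho \cite{Ho} introduced a regularity condition on an interval $I$, recalled in Definition \ref{reg}. Under it, he showed that the eigenvalues of $X_N$ follow the density $\rho$ of $P(c,d)$ on windows of length about $N^{-\alpha/12}$, $0<\alpha<1$, and that the squared coordinates of the eigenvectors are at most of that order.

These results pass to random diagonal matrices that are independent of $U_N$. We ask whether one rotation works for all diagonal matrices at once. Assume regularity, and let $J$ be a nondegenerate compact interval in the interior of $I$ on which $\rho>0$. Write $M^{C,D}_\eta(x)$ for the number of eigenvalues of $P(C,U_NDU_N^*)$ in $[x-\eta,x+\eta]$. For $\eta_N\to0$, Theorem \ref{threshold} states that
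\[
\sup_{C,D}\ \sup_{x\in J}\left|\frac{M^{C,D}_{\eta_N}(x)}{2N\eta_N}-\rho(x)\right|\to0
\qquad\text{if and only if}\qquad \eta_N\gg\sqrt{\frac{\log N}{N}}.
\]
The first supremum may run over all real diagonal matrices within $1/\log N$ of $C_N$ and $D_N$. If $C_N$ lists the quantiles of a bounded density, it may instead run over the rearrangements of $C_N$, with $D=D_N$. Both spectra and both eigenbases are then fixed, and only the assignment of eigenvalues to eigenvectors varies. The reason for the failure is Theorem \ref{lower}: some member of the family has an excess, and some member a deficit, of order $\min\{N\eta_N,\sqrt{N\log N}\}$ eigenvalues. The center of the offending window may depend on $U_N$.

Delocalization is far more fragile. Suppose in addition that the laws of $c$ and $d$ have no atoms, and that $N^{-1/5}\le\eps_N\to0$. Theorem \ref{localization} states that, almost surely,
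\[
\sup_{\|C-C_N\|\le\eps_N}\ \sup_v\ \max_i|v(i)|^2\asymp\eps_N,
\]
where $C$ is real diagonal and $v$ runs over the unit eigenvectors of $P(C,d_N)$ with eigenvalue in $J$. Thus no rate of delocalization survives perturbations of vanishing norm. The lower bound comes from Theorem \ref{exact}, which needs atomless laws but no regularity. For a noncomposite polynomial involving both variables, and outside finitely many energies, a small change of the diagonal turns \emph{every} approximate eigenvector into an exact one nearby.

For a fixed pair and $P=x_1+x_2$, the local limit theorem is due to Kargin \cite{Kargin}, and Bao, Erd\H os and Schnelli \cite{BESopt,BESrate} reached the scale $N^{-1+\eps}$. For this polynomial and atomless laws, regularity holds wherever the density is positive and finite \cite{BESstab}. Polynomials in Wigner matrices are treated by Erd\H os, Kr\"uger and Nemish \cite{EKN} and by Guionnet, Huang and Wang \cite{GHW}. None of these results lets the deterministic data depend on the randomness. Uniform forms of asymptotic freeness go back to Voiculescu \cite{Voi}. The closest work that we know is that of Jekel, Sandhu and Shi \cite{JSS}, who control a Gaussian matrix plus a diagonal matrix, uniformly in the diagonal, on coarse scales. We know of no earlier lower bound for the unitarily invariant model, even for the sum.

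Our lower bound for eigenvalue counts is a Sudakov minoration on $U(N)$. It is modeled on the proofs of Gaussian comparison inequalities by integration by parts in a Gibbs measure \cite{Cha,NPV}. Only $e^{O(N)}$ bounded diagonal matrices can be macroscopically separated, so the logarithm requires pairs at polynomially small distance. We show that their spectral subspaces are still nearly orthogonal. For deformed Wigner matrices such decorrelation was proved in \cite{CEHK} with two-resolvent local laws; we use the geometry of the free product instead. The eigenvector result rests on an injectivity estimate for rank two matrices, similar to those in phase retrieval \cite{CSV}, which we prove by a dimension count.

Section 2 collects background. Sections \ref{tails}--\ref{decor} prepare the local limit theorem, Section \ref{diag} prepares the eigenvector theorem, and Section \ref{main} contains the main results.

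\section{Preliminary}

\subsection{Free Probability}

Let $\mu_c,\mu_d$ be the laws of the bounded variables $c,d$, and fix $r_N\to0$. Let $\D_N$ be the set of pairs $(C,D)$ of real diagonal $N\times N$ matrices with the following property: the eigenvalue distribution of $C$ is within L\'evy distance $r_N$ of $\mu_c$, each eigenvalue of $C$ is within $r_N$ of $\supp\mu_c$, and the same holds for $D$ and $\mu_d$. We let $r_N$ decay slowly enough that $\D_N$ contains the families under discussion. All estimates are for large $N$ and are uniform over $\D_N$. We write $A\lesssim B$ for $A\le KB$ with $K$ independent of $N$. The trace $\tr$ is normalized, while $\Tr$ and $\|\cdot\|_{HS}$ are not.

The \emph{matrix model} of $(C,D)$ is $(C,UDU^*)$, with $U=U_N$. Its \emph{free model} lives in the tracial free product $(\A_1*\A_2,\tau)$ of two copies of the diagonal algebra, with $C\in\A_1$ and $D\in\A_2$. A tilde marks quantities in the free model. Thus $X$ and $\tilde X$ are the two values of $P$, and $g=(z-X)^{-1}$, $\tilde g=(z-\tilde X)^{-1}$. We write $z=x+iy$, and $\mu_{C,D}$ for the law of $\tilde X$.

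The $L^2$ space of a free product is
\begin{equation}\label{Fock}
\C\oplus\bigoplus_{k\ge1}\ \bigoplus_{i_1\ne i_2\ne\cdots\ne i_k}\A_{i_1}^\circ\otimes\cdots\otimes\A_{i_k}^\circ,
\end{equation}
where $\A_i^\circ$ is the centered part of $L^2(\A_i)$. A centered $h\in\A_i$ acts as $h^++h^0+h^-$. The operator $h^+$ prepends $h$ to words that do not begin in $\A_i$, the operator $h^0$ changes only the first letter, and $h^-=((h^*)^+)^*$. For an alternating product of centered letters \cite{RX},
\begin{equation}\label{Wick}
h_1\cdots h_k=\sum_{j=0}^k h_1^+\cdots h_j^+h_{j+1}^-\cdots h_k^-+\sum_{j=1}^k h_1^+\cdots h_{j-1}^+h_j^0h_{j+1}^-\cdots h_k^-.
\end{equation}

\begin{theorem}[Parraud {\cite[Theorem 1.1]{Par}}]\label{Parraud}
Let $W$ be a fixed self-adjoint polynomial in $U\otimes I_2$, $U^*\otimes I_2$ and deterministic matrices of bounded norm in $M_N(\C)\otimes M_2(\C)$. Obtain $\tilde W$ by replacing $U$ with a Haar unitary free from $M_N(\C)$. Then, for smooth $f$,
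\[|\E\tr f(W)-(\tau\otimes\tr) f(\tilde W)|\lesssim N^{-2}(\log N)^2\|f\|_{C^6}.\]
\end{theorem}

\subsection{Linearization and Subordination}

As in \cite{Ho}, fix a self-adjoint linearization
\[L=\gamma_0+\gamma_1x_1+\gamma_2x_2=\begin{pmatrix}l&u\\u^*&Q\end{pmatrix},\qquad \gamma_j\in M_n(\C),\]
where $Q^{-1}$ has polynomial entries and $P=l-uQ^{-1}u^*$. Let $\q$ be the column with blocks $1$ and $-Q^{-1}u^*$, and put $\beta_z=ze_{1,1}-\gamma_0$. Then $L\q=Pe_1$ and
\begin{equation}\label{Schur}
(\beta_z-\gamma_1x_1-\gamma_2x_2)^{-1}=\q(z-P)^{-1}\q^*-(0\oplus Q^{-1}).
\end{equation}
Let $\phi$ denote the normalized trace applied to each entry of an $n\times n$ matrix. For $\Im\beta>0$, set $R=(\beta-\gamma_1c-\gamma_2d)^{-1}$ and $G=\phi(R)$. By \cite{BMS} there are analytic maps $\omega_1,\omega_2$, with $\Im\omega_j(\beta)\ge\Im\beta$, such that
\[G=\phi(R_1)=\phi(R_2)=(\omega_1+\omega_2-\beta)^{-1},\]
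where $R_1=(\omega_1-\gamma_1c)^{-1}$ and $R_2=(\omega_2-\gamma_2d)^{-1}$. The matrices $a=G^{-1}R_1-1$ and $b=G^{-1}R_2-1$ have centered entries. The next expansion is due to Haagerup and Lehner (see \cite{Leh}). It holds for any free pair.

\begin{lemma}\label{expansion}
The decomposition of $R$ along \eqref{Fock} is
\[R=G(1+a+b+ab+ba+aba+bab+\cdots).\]
Moreover,
\begin{equation}\label{omega}
\omega_1=\beta-G^{-1}\phi(R\gamma_2d),\qquad\omega_2=\beta-G^{-1}\phi(R\gamma_1c).
\end{equation}
\end{lemma}
\begin{proof}
We have $R^{-1}=R_1^{-1}+R_2^{-1}-G^{-1}=R_1^{-1}G(1-ab)R_2^{-1}$, so
\[R=G(1+b)(1-ab)^{-1}(1+a).\]
When $\Im\beta$ is large, $\|a\|,\|b\|<1$ and we may expand. Each component is analytic in $\beta$, which gives the general case. Consequently $\phi(R\gamma_1c)=\phi(R_1\gamma_1c)=G\omega_1-1$. This and its analog for $d$ give \eqref{omega}.
\end{proof}

For $\xi=(\xi_1,\xi_2)\in M_n(\C)^2$, put
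\[\Psi(\xi)=\begin{pmatrix}(\xi_1+\xi_2-\beta_z)^{-1}-\int(\xi_1-t\gamma_1)^{-1}\mu_c(dt)\\(\xi_1+\xi_2-\beta_z)^{-1}-\int(\xi_2-t\gamma_2)^{-1}\mu_d(dt)\end{pmatrix}.\]

\begin{definition}[\cite{Ho}]\label{reg}
The model is regular on a compact interval $I$ if, for some rectangle $\Pi=I+i[0,\kappa]$, the maps $(z,\eps)\mapsto\omega_j(\beta_z+i\eps)$ extend continuously to $\Pi\times[0,1]$, and their values $\omega(z)=(\omega_1(z),\omega_2(z))$ at $\eps=0$ satisfy, for all $z\in\Pi$:
\begin{enumerate}
\item[A.] $\omega_1(z)-t\gamma_1$ is invertible for $t\in\supp\mu_c$, and $\omega_2(z)-t\gamma_2$ for $t\in\supp\mu_d$;
\item[B.] the derivative of $\Psi$ at $\omega(z)$ is invertible.
\end{enumerate}
\end{definition}

In that case $G$, $G^{-1}$, $a$ and $b$ are continuous on $\Pi$. For a polynomial $w$, only finitely many words of Lemma \ref{expansion} contribute to $m_w(z)=\tau(w(c,d)(z-P(c,d))^{-1})$. Hence $m_w$ is continuous on $\Pi$. For self-adjoint $w$ we set $\rho_w=-\pi^{-1}\Im m_w$ on $I$, so that $\rho=\rho_1$.

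\subsection{Calculus on the Unitary Group}

If $F:U(N)\to\R$ is $\ell$-Lipschitz for $\|\cdot\|_{HS}$, then
\begin{equation}\label{conc}
\P(|F-\E F|>t)\le2\exp(-\kappa_0Nt^2/\ell^2)
\end{equation}
with a universal $\kappa_0>0$; see \cite{MM}.

Let $\delta$ be the derivation that kills functions of the first variable and sends a function $k$ of the second to $k\otimes1-1\otimes k$. We extend it to inverses by the Leibniz rule. Put $\Lambda(W)=(\tr\otimes\tr)\delta W$, entrywise if $W$ is an $n\times n$ matrix. Exchanging the roles of the variables changes only the sign of $\Lambda$, because the two derivations add up to $W\mapsto W\otimes1-1\otimes W$. In the free model $\Lambda$ vanishes. This is immediate on alternating centered words, and it passes to resolvents by power series and analytic continuation.

Let $\partial_H$ be the derivative along $U\mapsto e^{itH}U$. Fix a $\Tr$-orthonormal basis $(H_\alpha)$ of the Hermitian matrices, and put $\nabla=(\partial_{H_\alpha})_\alpha$ and $\Delta=\sum_\alpha\partial_{H_\alpha}^2$. If $\delta W=\sum W'\otimes W''$, then $\partial_HW=-i\sum W'HW''$. Therefore
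\begin{equation}\label{div}
\sum_\alpha\partial_{H_\alpha}\Tr(H_\alpha W)=-iN^2\Lambda(W),
\end{equation}
and integration by parts gives, for smooth $F$,
\begin{equation}\label{ibp}
|\E[\Lambda(W)F]|\le N^{-2}\,\E\big[\|W\|_{HS}|\nabla F|\big].
\end{equation}

\section{The Unitarily Invariant Model with Variable Diagonals}

Regularity on $I$ is assumed in Sections \ref{tails}--\ref{decor}.

\subsection{Approximate Subordination with Gaussian Tails}\label{tails}

We need a local law whose failure probability can be as small as $e^{-KN\log N}$. We use the approximate subordination functions of \cite{PV,Kargin,Ho}, without expectations, and a recursive moment estimate as in \cite{BESrate}.

Let $(c',d')$ be either model of $(C,D)\in\D_N$, and write $\tr$ for its trace. For $z\in\Pi$ with $y>0$, put $R=(\beta_z-\gamma_1c'-\gamma_2d')^{-1}$ and $\hat G=\phi(R)$. When $\hat G$ is invertible, define $\hat\omega=(\hat\omega_1,\hat\omega_2)$ by the formulas \eqref{omega}. Then $\hat\omega_1+\hat\omega_2-\beta_z=\hat G^{-1}$.

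Let $w$ be a monomial, with $\delta w=\sum\pm w'\otimes w''$, and let $V=w\,k(c')$. Since $\delta R=R\gamma_2d'\otimes R-R\otimes\gamma_2d'R$ and $\gamma_2d'R=(\beta_z-\gamma_1c')R-1$, we have
\begin{equation}\label{loop}
\begin{split}
\Lambda(RV)={}&\phi(R\gamma_2d')\phi(RV)-\hat G\,\phi((\beta_z-\gamma_1c')RV)\\
&+\hat G\tr V+\sum\pm\phi(Rw')\tr(w''k(c')).
\end{split}
\end{equation}
There is a symmetric identity for $V=w\,k(d')$.

Let $\mathcal S$ be the Sobolev algebra $H^1$ of an interval containing all the spectra. Its orthonormal cosine basis $(k_j)$ satisfies $\sum_j\|k_j\|_\infty^2<\infty$. Fix $m$. In sums over $V$ below, $V$ runs over all $w\,k_j(c')$ and $w\,k_j(d')$, with $w$ a monomial of degree at most $m$. Define
\[Y^2=1+\sum_V\|\phi(RV)\|_{HS}^2,\qquad \cE^2=Y^{-2}\sum_V\|\Lambda(RV)\|_{HS}^2.\]
The normalization by $Y$ makes the following bound unconditional.

\begin{lemma}\label{subG}
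In the matrix model, $\P(\cE>K\sqrt p/(Ny))\le e^{-2p}$ for all $p\ge1$, with $K$ independent of $p$ and $z$.
\end{lemma}
\begin{proof}
We may take $p$ to be an integer. By \eqref{Schur} and $g^*g=-\Im g/y$, we have $\|R\|\lesssim1/y$ and $\|R\|_{HS}^2\lesssim NY/y$. Put $\sigma=(Y/(Ny^3))^{1/2}$. If $V$ is built from $k_j$, the gradients of $\phi(RV)$, $\phi(c'RV)$, $\phi(d'RV)$ and $\tr V$ are $O(\|k_j\|_\infty\sigma)$. In particular $|\nabla Y|\lesssim\sigma$.

Each term of \eqref{loop} has two factors. One is independent of $j$, has size $O(Y)$ and has gradient $O(\sigma)$. The other obeys the same bounds in $\ell^2(j)$, since multiplication by $t$ is bounded on $\mathcal S$.

List the entries of all the $RV$ as $(W_\iota)$, and put $\xi_\iota=\Lambda(W_\iota)/Y$. The preceding bounds give $\cE=|\xi|\lesssim Y$ and $|\nabla\xi|\lesssim\sigma$. Hence the vector with coordinates $F_\iota=\bar\xi_\iota\cE^{2p-2}/Y$ has gradient $O(p\,\cE^{2p-2}\sigma/Y)$. Also $\sum_\iota\|W_\iota\|_{HS}^2\lesssim NY/y$. By \eqref{ibp} and Cauchy--Schwarz,
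\[\E\cE^{2p}=\sum_\iota\E[\Lambda(W_\iota)F_\iota]\lesssim\frac p{N^2}\,\E\Big[\cE^{2p-2}\Big(\frac{NY}y\Big)^{1/2}\frac\sigma Y\Big]=\frac p{(Ny)^2}\,\E\cE^{2p-2}.\]
H\"older's and Markov's inequalities finish the proof.
\end{proof}

Define $\Psi_{C,D}$ like $\Psi$, with the laws of $C$ and $D$. Then $\Psi_{C,D}(\omega(z))=o(1)$ uniformly on $\Pi$. By regularity and compactness there is $r>0$ with the following properties. For $\xi,\xi'$ within $r$ of $\omega(z)$, the inverses in $\Psi$ are bounded for $t$ in fixed neighborhoods of the supports, and
\begin{equation}\label{stab}
\|\Psi_{C,D}(\xi)-\Psi_{C,D}(\xi')\|\gtrsim\|\xi-\xi'\|.
\end{equation}
Call $z$ \emph{good} if $\hat G$ is invertible and $\|\hat\omega-\omega(z)\|\le r$.

\begin{lemma}\label{boot}
There is $\eps_0>0$ such that the following holds in either model. Suppose that the top side of $\Pi$ is good and that $\cE\le\eps_0$ on $\Pi\cap\{y\ge y_0\}$, where $y_0>0$. Then this whole set is good, and on it $Y\lesssim1$ and $\Psi_{C,D}(\hat\omega)=O(\cE)$. With $\hat R_1=(\hat\omega_1-\gamma_1c')^{-1}$ and $\deg w\le m$, we have there
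\begin{equation}\label{rec}
\phi(Rwk(c'))=\phi(\hat R_1wk(c'))+\sum\pm\phi(\hat R_1w''k(c'))\hat G^{-1}\phi(Rw')+O(\cE Y\|k\|_{\mathcal S}),
\end{equation}
together with the symmetric formula.
\end{lemma}
\begin{proof}
Let $z$ be good, so that $\hat G^{\pm1}$ are bounded. The first line of \eqref{loop} equals $-\hat G\phi((\hat\omega_1-\gamma_1c')RV)$. After a smooth cutoff, the entries $r_{ij}$ of $t\mapsto(\hat\omega_1-t\gamma_1)^{-1}$ are bounded in $\mathcal S$. Apply \eqref{loop} to $kr_{ij}$, multiply on the left by $e_{i,j}\hat G^{-1}$, and sum over $i,j$. This gives \eqref{rec}.

Take $k=1$. If $w$ is empty or ends in $x_1$, every $w'$ is shorter than $w$. If $w$ ends in $x_2$, the same is true in the symmetric formula. By induction, $\|\phi(Rw)\|\lesssim1+\cE Y$. Now \eqref{rec} with general $k$ gives $Y\lesssim1+\cE Y$, so $Y\lesssim1$ if $\eps_0$ is small. The case $w=k=1$ reads $\Psi_{C,D}(\hat\omega)=O(\cE)$.

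By \eqref{stab}, $\|\hat\omega-\omega(z)\|\lesssim\cE+o(1)$, which is less than $r/2$ for small $\eps_0$. Thus the good set is relatively open. It is closed because $\hat G^{-1}$ is bounded on it. We conclude by connectedness.
\end{proof}

On the top side of $\Pi$ the resolvent is a uniform limit of polynomials. So this side is good as soon as finitely many moments are close enough to those of $(c,d)$. In the free model $\cE=0$. Its functions $\tilde\omega$ therefore solve $\Psi_{C,D}(\tilde\omega)=0$ and tend to $\omega$ uniformly on $\Pi\cap\{y>0\}$. Lemma \ref{expansion} extends to these $\beta_z$ by continuity, with $\tilde G^{\pm1},\tilde a,\tilde b$ uniformly bounded. It follows that
\begin{equation}\label{freeconv}
\tau(\tilde w\tilde g(z))=m_w(z)+o(1)\quad\text{uniformly on }\Pi\cap\{y>0\}.
\end{equation}
For self-adjoint $w$, the measure $h\mapsto\tau(\tilde wh(\tilde X))$ thus has density $\rho_w+o(1)$ in the interior of $I$.

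\begin{proposition}\label{law}
Fix a polynomial $w$. There is $K$ such that, for $(C,D)\in\D_N$ and $N\le p\le N^{3/2}$, with probability at least $1-e^{-p}$,
\[|\tr(wg(z))-\tau(\tilde w\tilde g(z))|\le\frac{K\sqrt p}{N|y|}\qquad\text{for all }x\in I,\ 0<|y|\le\kappa.\]
\end{proposition}
\begin{proof}
Take $m$ larger than $\deg w$ and than the degrees of the moments just mentioned. We treat all monomials of degree at most $m$ together, so taking adjoints reduces us to $y>0$.

The function $(\sum_V|\tr V-\tau(\tilde V)|^2)^{1/2}$ is $O(N^{-1/2})$-Lipschitz. Its mean is $O(1/N)$, by Theorem \ref{Parraud} and \eqref{conc} applied to each term. It is therefore $O(\sqrt p/N)$ with probability $1-e^{-2p}$, and then the top side is good.

For $y\ge1/N$, the function $\cE$ is $N^{O(1)}$-Lipschitz in $z$. Lemma \ref{subG} and a net give $\cE\lesssim\sqrt p/(Ny)$ for all these $z$, with probability $1-N^{O(1)}e^{-2p}$. Lemma \ref{boot} now applies, with $y_0$ a large multiple of $\sqrt p/N$. By \eqref{stab}, $\|\hat\omega-\tilde\omega\|\lesssim\cE$. So the coefficients of \eqref{rec}, with $k=1$, differ by $O(\sqrt p/(Ny))$ between the two models. By induction on the degree, so does $\phi(Rw)$. Its $(1,1)$ entry gives the claim for $y\ge y_0$.

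In both models $y|\Im\tr g|$ increases with $y$, and so is $O(y_0)$ for $y\le y_0$. There $|\partial_y\tr(wg)|\lesssim|\Im\tr g|/y\lesssim y_0/y^2$. Integrating down from $y_0$ completes the proof.
\end{proof}

Call a smooth function $h$ a \emph{bump at scale $s\le\kappa$} if it is supported in a subinterval of the interior of $I$ of length $O(s)$, and $\|h^{(j)}\|_\infty\lesssim s^{-j}$ for $j\le3$. The Helffer--Sj\"ostrand formula, with an almost analytic extension of order two, gives
\begin{equation}\label{HS}
h(t)=\int\frac{\chi_h(z)}{z-t}\,d^2z,\qquad\supp\chi_h\subset\supp h+i[-s,s],\qquad|\chi_h|\lesssim y^2s^{-3}.
\end{equation}
On the event of Proposition \ref{law}, all such bumps therefore satisfy
\begin{equation}\label{smooth}
|\Tr(wh(X))-N\tau(\tilde wh(\tilde X))|\lesssim\sqrt p.
\end{equation}

\subsection{Moving the Eigenvalues}

For a self-adjoint polynomial $H$, put $P_H=\frac d{dt}P(x_1,x_2+it[H,x_2])|_{t=0}$. The function $\rho_{P_H}$ is the current of eigenvalues when $U$ is rotated in the direction $H$. Condition B forces some such current to be nonzero.

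\begin{lemma}\label{current}
If $x\in I$ and $\rho(x)>0$, then $\rho_{P_H}(x)>0$ for some self-adjoint polynomial $H$.
\end{lemma}
\begin{proof}
We work with $(c,d)$. Since $L\q=Pe_1$ and $\q$ has first entry $1$, differentiating $P=\q^*L\q$ gives $P_H=\q^*\gamma_2\,i[H,x_2]\q$. By \eqref{Schur}, $m_{P_H}$ differs by a real constant from
\[i\tau\big(H\Tr_n(\gamma_2dR-R\gamma_2d)\big)=i\tau\big(H\Tr_n(RR_2^{-1}-R_2^{-1}R)\big),\]
where $\Tr_n$ sums the $n$ diagonal entries. For large $\Im\beta$,
\[RR_2^{-1}=G(1+a)(1-ba)^{-1}G^{-1},\qquad R_2^{-1}R=(1-ab)^{-1}(1+a).\]
Our expression is thus $i\sum_{\ell\ge1}\tau(H(s_\ell-t_\ell))$, with $s_\ell=\Tr_n(ba)^\ell$ and $t_\ell=\Tr_n(ab)^\ell$. This is a finite sum, so the formula persists at $z=x$.

Suppose the lemma fails. Since $H$ may be replaced by $-H$, we have $\rho_{P_H}(x)=0$ for all $H$. With $f_\ell=s_\ell^*-t_\ell$, this says that $\sum_\ell\tau(H(f_\ell+f_\ell^*))=0$ for every polynomial $H$. The elements $f_\ell$ and $f_\ell^*$ lie in distinct summands of \eqref{Fock}, and polynomials are dense in each summand. Hence $s_\ell=t_\ell^*$ for all $\ell$.

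Consider the maps $\Phi(Z)=\phi(abZba)$ and $\Theta(Z)=\phi(abZ(ab)^*)$ on $M_n(\C)$. By freeness, $\Phi^\ell(Z)=\phi((ab)^\ell Z(ba)^\ell)$, and similarly for $\Theta$. The traces of the linear maps $\Phi^\ell$ and $\Theta^\ell$ are therefore $\tau(t_\ell s_\ell)$ and $\tau(t_\ell t_\ell^*)$. These agree, so $\Phi$ and $\Theta$ have the same eigenvalues.

Computing $-\Im G$ from $G^{-1}=\omega_1+\omega_2-\beta_x$ and from $G=\phi(R_1)$ gives
\[G(\Im\omega_1+\Im\omega_2)G^*=G\big(\Im\omega_1+\phi(a\,\Im\omega_1\,a^*)\big)G^*.\]
Thus $\Im\omega_2=\phi(a\,\Im\omega_1\,a^*)$, and likewise $\Im\omega_1=\phi(b\,\Im\omega_2\,b^*)$. So $\Theta$ fixes $\Im\omega_2$, which is nonzero because $\Im G\ne0$. Consequently $\Phi(Z)=Z$ for some $Z\ne0$. The derivative of $\Psi$ at $\omega(x)$ is
\[(h_1,h_2)\mapsto\big(G[\phi(ah_1Ga)-h_2G],\ G[\phi(bh_2Gb)-h_1G]\big).\]
It kills $(\phi(bZb)G^{-1},ZG^{-1})$, contrary to condition B.
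\end{proof}

In particular, $P$ must involve both variables, since otherwise every $m_{P_H}$ is zero.

\subsection{Decorrelation of Spectral Subspaces}\label{decor}

\begin{definition}
Probability measures $\pi_N$ on $\{C:(C,D_N)\in\D_N\}$ are spread if for each $\alpha>0$ there is $\sigma>0$ such that, for large $N$,
\[\pi_N(C_{ii}\in J_i\text{ for all }i\in T)\le N^{-\sigma N}\]
whenever $|T|\ge N/2$ and the $J_i$ are intervals of length $N^{-\alpha}$.
\end{definition}

\begin{example}\label{ex}
The uniform measure on the real diagonal matrices with $\|C-C_N\|\le1/\log N$ is spread, since the probability above is at most $(N^{-\alpha}\log N)^{N/2}$. So is a uniform rearrangement of $C_N$, if $\mu_c$ has a bounded density and $C_N$ lists its $N$-quantiles. Indeed, for $\alpha<1$ the probability is at most $(KN^{1-\alpha})^{|T|}(N-|T|)!/N!\le(eKN^{-\alpha})^{|T|}$.
\end{example}

Here $D=D_N$, and a prime marks objects built from a second matrix $C'\in\A_1$. Given $z\in\Pi$ with $y>0$, let $\W\subset\A_1^\circ$ be the span of the entries of $\tilde a$ and of their adjoints. Let $p_\W$ be the orthogonal projection onto $\W$.

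\begin{lemma}\label{angle}
Let $\pi_N$ be spread and $0<\alpha<1$. There is $\sigma>0$ such that, for every $C$ and $z$,
\[\pi_N\{C':\|p_\W p_{\W'}\|>1-N^{-\alpha}\}\le N^{-\sigma N}.\]
\end{lemma}
\begin{proof}
For such $C'$ there are $\xi\in\W$ and $\xi'\in\W'$, of norm one in $L^2(\tr)$, with $\|\xi-\xi'\|_2^2\le2N^{-\alpha}$. At least $N/2$ indices satisfy $|\xi_i|\le2$ and $|\xi_i-\xi_i'|\le3N^{-\alpha/2}$. By Cramer's rule $\xi'=q(C')/h(C')$, where $h(t)=|\det(\tilde\omega_1'-t\gamma_1)|^2$ and $q$ have degree at most $2n$. Write $|\cdot|$ for the norm of the coefficient vector. Then $|h|\lesssim1$ and $h(C')\gtrsim1$.

As $\xi'$ is centered, $1\le\|\xi'-\zeta\|_2\lesssim|q-\zeta h|$ for each scalar $\zeta$. So $|q-\zeta h|\gtrsim1+|q|$ when $|\zeta|\le2$. Divide $q$ and $h$ by $1+|q|$. For the indices above, $q_i=q-\xi_ih$ then satisfies
\[|q_i|\gtrsim1,\qquad|q_i(C'_{ii})|\lesssim N^{-\alpha/2}.\]
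These bounds survive rounding $(q,h,\xi)$ to an $N^{-2}$-net. The net has $N^{O(1)}$ points and does not depend on $C'$.

The two bounds put $C'_{ii}$ within $O(N^{-\alpha/4n})$ of a root of $q_i$. Given the net point, this leaves at most $2n$ intervals of length $N^{-\alpha/5n}$. There are at most $N^{O(1)}(4n)^N$ choices of net point, index set and intervals. The definition of spread gives the result.
\end{proof}

The free product amplifies this small angle, because it is paid once for every second letter of a long word.

\begin{lemma}\label{freedec}
Let $\ell=\lceil N^{2\alpha}\rceil$ and $y=\ell^{-n^2-3}$. Let $w$ be a fixed monomial in $C$, $C'$ and the second variable. If $\|p_\W p_{\W'}\|\le1-N^{-\alpha}$, then $y^2\|\tilde g\tilde w\tilde g'\|\lesssim N^{-\alpha}$.
\end{lemma}
\begin{proof}
We drop the tildes. The words $G(ab)^j$ are orthogonal components of $R$, so $\|(ab)^j\|_2\to0$. Hence the powers of the positive map $\Theta(Z)=\phi(abZ(ab)^*)$ tend to zero, and its eigenvalues lie in the unit disc. Since $\|\Theta\|\lesssim1$, Schur triangularization gives $\|\Theta^j\|\lesssim(1+j)^{n^2}$. Every alternating word in $a,b$ of length $j$ thus has $L^2$ norm $O((1+j)^{n^2/2})$. This also bounds the operator norms of its pure $+$ and pure $-$ parts. By \eqref{Wick}, the component $g_k$ of $g=R_{11}$ of length $k$ satisfies $\|g_k\|\lesssim(1+k)^{n^2+1}$.

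Consider the words of length at least $\ell$ in which every $\A_1$-letter among the first $\ell$ letters belongs to $\W$. Let $1-\mathsf Q$ be the projection onto their closed span. If $k\ge2\ell$, each term of $g_k$ in \eqref{Wick} begins with $\ell$ factors of type $+$ or ends with $\ell$ factors of type $-$. In the first case $\mathsf Q$ kills it from the left. In the second case $\mathsf Q$ kills it from the right, because $\W=\W^*$. Testing against words of finite length, we get
\[\mathsf Qg\mathsf Q=\sum_{k<2\ell}\mathsf Qg_k\mathsf Q,\qquad\|\mathsf Qg\mathsf Q\|\lesssim\ell^{n^2+2}.\]
Since $gg^*=g^*g=-\Im g/y$, both $y\|g\mathsf Q\|$ and $y\|\mathsf Q'g'\|$ are $O(\ell^{-1/2})$. Therefore
\[y^2\|gwg'\|\lesssim N^{-\alpha}+\|(1-\mathsf Q)w(1-\mathsf Q')\|.\]
Center the letters of $w$ and apply \eqref{Wick}. This writes $w$ as a bounded number of bounded terms. Each term replaces a prefix of bounded length, leaves the other letters alone, and sends distinct summands of \eqref{Fock} to distinct summands. Between $1-\mathsf Q$ and $1-\mathsf Q'$ it acts on each summand as a tensor product, with at least $\ell/3$ factors equal to $p_\W p_{\W'}$. Its norm is $O((1-N^{-\alpha})^{\ell/3})=O(N^{-\alpha})$.
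\end{proof}

\begin{proposition}\label{dec}
Let $\pi_N$ be spread, $x\in I$, $\eps>0$, and let $w$ be as in Lemma \ref{freedec}. There are $\alpha,\sigma>0$ such that, outside a set of triples $(U,C,C')$ of $\P\otimes\pi_N\otimes\pi_N$-measure at most $N^{-\sigma N}$,
\[\|\mathsf Ew\mathsf E'\|_{HS}\lesssim N^{-\alpha/2}\sqrt{\rank\mathsf E}+N^{1/10}\]
for all spectral projections $\mathsf E$ of $X$ and $\mathsf E'$ of $X'$ belonging to subsets of $[x-N^{-\eps},x+N^{-\eps}]$.
\end{proposition}
\begin{proof}
Choose $\alpha$ so small that the $y$ of Lemma \ref{freedec} is at least $N^{-\min\{\eps,1/20\}}$. By Lemma \ref{angle}, we may fix $C,C'$ to which Lemma \ref{freedec} applies. The matrix
\[W=\begin{pmatrix}|z-X|^2&N^{\alpha/2}y^2w\\N^{\alpha/2}y^2w^*&|z-X'|^2\end{pmatrix}\]
is nonnegative exactly when $y^2\|gwg'\|\le N^{-\alpha/2}$. In the free model, Lemma \ref{freedec} gives $\tilde W\ge y^2/2$. Apply Theorem \ref{Parraud} to a nonnegative $f$ that equals $1$ on $(-\infty,0]$ and $0$ on $[y^2/2,\infty)$. The probability that $W$ has a negative eigenvalue is $O(N^{-1}(\log N)^2y^{-12})=o(1)$.

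Now apply \eqref{conc} to the distance from the set $\{U:W\ge0\}$. This distance is at most $\log N$, except with probability $2e^{-\kappa_0N(\log N)^2/4}$. The map $U\mapsto y^2gwg'$ is $O(1/y)$-Lipschitz in Hilbert--Schmidt norms. So outside that event,
\[y^2gwg'=S_1+S_2,\qquad\|S_1\|\le N^{-\alpha/2},\qquad\|S_2\|_{HS}\le N^{1/10}.\]
Multiply on the left by $\mathsf E(z-X)/y$ and on the right by $(z-X')\mathsf E'/y$. Both factors have norm at most $2$.
\end{proof}

\subsection{Diagonals of Approximate Eigenvectors}\label{diag}

In this subsection regularity is not assumed. Instead, $\mu_c$ and $\mu_d$ have no atoms, and $P$ involves both variables. We also take $P$ noncomposite, meaning that it is not $h(P_0)$ with $\deg h\ge2$. By Vol\v ci\v c's theorem \cite[Theorem A]{Vol}, $P-x$ is then irreducible in $\mathcal R=\C\langle x_1,x_2\rangle$ for all but finitely many $x$. Let $\mathcal Z_P$ consist of these exceptions and $P(0,0)$.

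We need a particular linearization, and we reuse the symbols $n,\gamma_j,\q$ for it. On monomials put $\mathsf D_jw=\sum_{w=w'x_jw''}w'\otimes w''$. Let $\mathcal V$ be the smallest subspace with $\mathsf D_1P,\mathsf D_2P\in\mathcal R\otimes\mathcal V$. Its elements have degree less than $\deg P$, and a word of top degree in $P$ shows that $1\in\mathcal V$. Choose a basis $\q=(q_1,\dots,q_n)^T$ with $q_1=1$. Since $P=P^*$,
\[\mathsf D_jP=\sum_{k,l}(\gamma_j)_{kl}\,q_k^*\otimes q_l,\]
where $\gamma_1,\gamma_2$ are nonzero Hermitian matrices without a common kernel.

Put $\mathbf r=e_1P-(\gamma_1x_1+\gamma_2x_2)\q$. Telescoping $P\otimes1-1\otimes P$ gives $\sum_kr_k^*\otimes q_k=\sum_kq_k^*\otimes r_k$. Hence $\mathbf r=\gamma_0\q$ with $\gamma_0$ Hermitian. With $\beta=xe_{1,1}-\gamma_0$ and $f=P-x$, we obtain
\begin{equation}\label{pencil}
\beta\q=(\gamma_1x_1+\gamma_2x_2)\q-e_1f.
\end{equation}
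The link between irreducible polynomials and irreducible pencils is due to Helton, Klep and Vol\v ci\v c \cite{HKV}, and is also used in \cite{GHW}. We include a proof of the form we need.

\begin{lemma}\label{irr}
For $x\in\R\setminus\mathcal Z_P$, the matrix $\beta$ is invertible, and $A_j=\beta^{-1}\gamma_j$, $j=1,2$, generate $M_n(\C)$. For all but finitely many real $t$,
\begin{equation}\label{nonzero}
\gamma_2(\beta-t\gamma_1)^{-1}\gamma_1(\beta-t\gamma_1)^{-1}\gamma_2\ne0.
\end{equation}
\end{lemma}
\begin{proof}
Since $f(0,0)\ne0$, each $h\in\mathcal R$ is uniquely $x_1S_1h+x_2S_2h$ plus a scalar multiple of $f$. If a row $\zeta$ has $\zeta\beta=0$, then \eqref{pencil} gives $\zeta\gamma_1=\zeta\gamma_2=0$, so $\zeta=0$. Thus $\beta$ is invertible. Moreover $S_j(\zeta\q)=\zeta A_j\q$, and so $S_1\mathcal V+S_2\mathcal V=\mathcal V$.

Let $\mathcal V'\subset\mathcal V$ be nonzero and invariant under $S_1,S_2$. Put $\mathfrak a=\mathcal R\mathcal V'+\mathcal Rf$. Left ideals of $\mathcal R$ are free modules \cite[Corollary 2.5.2]{Cohn}, and $\mathfrak a/(x_1\mathfrak a+x_2\mathfrak a)$ is spanned by $f$. Hence $\mathfrak a$ is principal. Its generator is a right factor of $f$ of smaller degree, so $\mathfrak a=\mathcal R$. Now $S_j(x_ih)=\delta_{ij}h$ and $S_jf=0$. All long enough products of the $S_j$ therefore send $\mathcal V\subset\mathfrak a$ into $\mathcal V'$. Their images span $\mathcal V$, so $\mathcal V'=\mathcal V$. Burnside's theorem shows that $A_1,A_2$ generate $M_n(\C)$.

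It follows that some nonzero word in $A_1,A_2$ contains $A_2,A_1,A_2$ in this order. So $A_2A_1^jA_2\ne0$ for some $j\ge1$. The rational function in \eqref{nonzero} is the derivative of $\beta A_2(1-tA_1)^{-1}A_2$, which is thus not constant.
\end{proof}

A \emph{type} consists of $l\times k$ matrices $T_0,T_1,T_2$, with $T_0$ injective, and a Hermitian $l\times l$ matrix $\Omega$. It is \emph{realized within $\eps$} if some $N\times l$ isometry $Z$ satisfies
\begin{equation}\label{type}
\|C_NZT_0-ZT_1\|\le\eps,\qquad\|d_NZT_0-ZT_2\|\le\eps,\qquad\sum_i|(Z\Omega Z^*)_{ii}|\le\eps.
\end{equation}
We call it \emph{overdetermined} in either of two cases. The first is $l<2k$. The second is that $l=2k$ and, for all but finitely many real $t$, the form $\zeta\Omega\zeta^*$ is not identically zero on the space of rows $\{\zeta:\zeta(tT_0-T_1)=0\}$.

\begin{lemma}\label{count}
Almost surely, no overdetermined type is realized within $o(1)$ along a subsequence of $N$.
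\end{lemma}
\begin{proof}
Fix an overdetermined type. Constants $K$ will not depend on $\eps$. Let $\nu$ be the uniform probability measure on isometries. Let $\mathcal X_\eps$ be the set defined by the first and third inequalities of \eqref{type}. Let $\mathcal Y_\eps$ be defined by the second, with $D_N$ in place of $d_N$. If the type is realized within $\eps$, then $\mathcal X_{K\eps}\cap U\mathcal Y_{K\eps}$ contains a ball of radius $\eps$. By the volume bound for nets, this ball has measure at least $(\eps/3)^{2lN}$. Markov's inequality bounds the probability of realization by
\begin{equation}\label{kin}
(3/\eps)^{2lN}\,\nu(\mathcal X_{K\eps})\,\nu(\mathcal Y_{K\eps}).
\end{equation}

Let $\Gamma$ have independent rows $N^{-1/2}\zeta_i$, with $\zeta_i$ standard complex Gaussian. Its polar part has law $\nu$ and is independent of $\Gamma^*\Gamma$, which tends to $1$. So, at the cost of a factor $2$, we may estimate both measures with $\Gamma$ in place of $Z$, and assume $\|\Gamma\|\le2$.

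Fix a small $\sigma>0$. If $\Gamma$ satisfies the inequalities defining $\mathcal X_{K\eps}$, then all but $3\sigma N$ indices satisfy
\[|\zeta_i|\le K,\qquad|\zeta_i(t_iT_0-T_1)|\le K\eps,\qquad|\zeta_i\Omega\zeta_i^*|\le K\eps,\]
where $t_i=(C_N)_{ii}$ and $K$ depends on $\sigma$. Since $\mu_c$ has no atoms, all but $\sigma N$ of the $t_i$ lie in a fixed compact set on which $tT_0-T_1$ has rank $k$ and, in the second case, the restricted form is nonzero.

For such $i$, the middle inequality forces $k$ complex Gaussian coordinates to be $O(\eps)$. This has probability at most $K\eps^{2k}$. In the second case, the three inequalities also force a Hermitian form of norm at least $1/K$ in the other coordinates to be $O(\eps)$. This costs a further factor $K\eps$, because the squared modulus of a complex Gaussian has a bounded density.

We sum over the sets of indices and treat $\mathcal Y$ in the same way. Then \eqref{kin} is at most $(K\eps^e)^N$, where $e=4k(1-4\sigma)-2l$ in the first case and $e=(4k+1)(1-4\sigma)-4k$ in the second. For small $\sigma$ we have $e\ge1/2$, and for small $\eps$ the bound is summable in $N$.

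The conditions \eqref{type} are stable under small changes of the type. By Borel--Cantelli, our type has a neighborhood of which, almost surely for large $N$, no member is realized within $\eps/2$. Countably many such neighborhoods cover all overdetermined types.
\end{proof}

Put $\mathcal K(S)=\sum_{k,l}(\gamma_1)_{kl}\,q_lSq_k^*$, evaluated at $(C_N,d_N)$. The derivative of $\Tr(P(C,d_N)S)$ at $C=C_N$ in the direction $T$ is $\Tr(T\mathcal K(S))$.

\begin{proposition}\label{inj}
On the event of Lemma \ref{count}, for each $x\in\R\setminus\mathcal Z_P$ there is $\theta_0>0$ such that, for large $N$,
\[\sum_i|\mathcal K(S)_{ii}|\ge\theta_0\|S\|\]
for all Hermitian $S$ of rank at most two with range in the spectral subspace of $X_N$ for $[x-\theta_0,x+\theta_0]$.
\end{proposition}
\begin{proof}
Suppose not. Along a subsequence there are $r\in\{1,2\}$, orthonormal vectors $u_1,\dots,u_r$ with $\|(X_N-x)u_j\|\to0$, and fixed reals $\sigma_j$, not all zero, such that $\sum_i|\mathcal K(S)_{ii}|\to0$ for $S=\sum_j\sigma_ju_ju_j^*$. Let $\Xi$ be the $N\times nr$ matrix with columns $q_ku_j$. Put $\mathsf A_j=A_j^T\otimes I_r$ and $\Omega_0=\gamma_1^T\otimes\mathrm{diag}(\sigma_j)$. By \eqref{pencil},
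\[\Xi=C_N\Xi\mathsf A_1+d_N\Xi\mathsf A_2+o(1),\qquad\mathcal K(S)=\Xi\Omega_0\Xi^*.\]
We may assume that the Gram matrix of $[\Xi,C_N\Xi,d_N\Xi]$ converges, with a limit of rank $l$. Then there are $N\times l$ isometries $Z$ and a fixed matrix $[B_0,B_1,B_2]$ of rank $l$ such that
\[[\Xi,C_N\Xi,d_N\Xi]=Z[B_0,B_1,B_2]+o(1).\]
We have $B_0=B_1\mathsf A_1+B_2\mathsf A_2$. Since $C_N$ and $d_N$ are bounded, $\ker B_0\subset\ker B_1\cap\ker B_2$. So $l\le2k$, where $k=\rank B_0$. The restrictions of the $B_j$ to $(\ker B_0)^\perp$, with $\Omega=B_0\Omega_0B_0^*$, form a type realized within $o(1)$. Lemma \ref{count} gives $l=2k$.

Hence the ranges of $B_1$ and $B_2$ are independent, and the three kernels coincide. It follows that $\ker B_0$ is invariant under $\mathsf A_1$ and $\mathsf A_2$. By Lemma \ref{irr} it has the form $\C^n\otimes F$. But $q_1=1$ and the $u_j$ are orthonormal, so $F=0$. Thus $[B_1,B_2]$ is invertible.

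For all but finitely many $t$, the rows with $\zeta(tB_0-B_1)=0$ are now parametrized freely by $\zeta B_2$, and they satisfy $\zeta B_0=\zeta B_2\mathsf A_2(1-t\mathsf A_1)^{-1}$. In this parameter the form $\zeta\Omega\zeta^*$ has as its matrix the transpose of \eqref{nonzero}, tensored with $\mathrm{diag}(\sigma_j)$. The type is overdetermined, which contradicts Lemma \ref{count}.
\end{proof}

\subsection{Main Results}\label{main}

Whenever regularity on $I$ is assumed below, $J$ is a nondegenerate compact interval in the interior of $I$ on which $\rho>0$. We put $\lambda=\sqrt{N\log N}$.

\subsubsection{The Threshold for the Uniform Local Limit Theorem}

\begin{theorem}\label{lower}
Suppose that the model is regular on $I$, that $\pi_N$ is spread, and that $0<\eta_N\le N^{-\eps}$ for some $\eps>0$. There is $\theta_1>0$ such that, almost surely, for all large $N$ and for each choice of sign, some $C\in\supp\pi_N$ and some $x\in J$ satisfy
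\[\pm\Big(M^{C,D_N}_{\eta_N}(x)-N\mu_{C,D_N}([x-\eta_N,x+\eta_N])\Big)\ge\theta_1\min\big\{N\eta_N,\sqrt{N\log N}\big\}.\]
\end{theorem}
\begin{proof}
We may assume $\eps\le1/3$. Write $\eta=\eta_N$, put $s=\max\{\eta,\lambda/N\}$, and fix $x_0$ in the interior of $J$. We will choose a large constant $B$ and then a small constant $\theta$. Let $\Upsilon$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set
\[f_0(t)=\Upsilon\Big(\frac{t-x_0}s\Big)-\Upsilon\Big(\frac{t-x_0}{Bs}\Big),\qquad f=f_0*\frac{\mathbf 1_{[-\eta,\eta]}}{2\eta},\]
and $F_C=\pm(\Tr f(X)-N\tau f(\tilde X))$. Then
\[F_C=\pm\frac1{2\eta}\int f_0(x)\Big(M_\eta^{C,D_N}(x)-N\mu_{C,D_N}([x-\eta,x+\eta])\Big)dx.\]
We have $0\le f_0\le\mathbf 1_{[x_0,x_0+Bs]}$ and $\lambda\eta/s=\min\{N\eta,\lambda\}$. So it suffices to show that $F^*=\max_{C\in\supp\pi_N}F_C$ is at least $\theta\lambda/2$.

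Both $F^*$ and $\bar F=\int F_C\,\pi_N(dC)$ are $O(\sqrt N/s)$-Lipschitz in $U$, and $\lambda s\ge\log N$. By \eqref{conc}, both lie within $\theta\lambda/2$ of their means outside an event $\mathcal N$, whose probability is smaller than every power of $N$. By Borel--Cantelli, it remains to prove $\E F^*>\theta\lambda$ for large $N$. Suppose the contrary.

\smallskip\noindent\emph{Step 1: a Gibbs measure.}
Let $\langle\cdot\rangle$ denote the average over independent $C,C'$, each with law proportional to $e^{\lambda F_C}\pi_N(dC)$. The Laplacian of $\log\int e^{\lambda F_C}\pi_N(dC)$ has Haar mean zero, which says that
\begin{equation}\label{Gibbs}
\E\big\langle\Delta F_C+\lambda|\nabla F_C|^2-\lambda\nabla F_C\cdot\nabla F_{C'}\big\rangle=0.
\end{equation}
By \eqref{smooth} with $p=N$, we have $\E\bar F=O(\sqrt N)$. Off $\mathcal N$, Jensen's inequality therefore bounds the density of the Gibbs measure by $e^{\lambda(F^*-\bar F)}\le e^{3\theta\lambda^2}$.

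Put $p=7\theta\lambda^2$. The integrand of \eqref{Gibbs} is always $N^{O(1)}$. Hence $\mathcal N$, and any set of triples $(U,C,C')$ of product measure $O(e^{-p})$, have negligible weight and contribute $o(1)$ to \eqref{Gibbs}. For small $\theta$ we may thus assume the conclusions of Propositions \ref{law} and \ref{dec} for finitely many $w$, the latter at $x_0$ with exponent $\eps/2$. Note that $\sqrt p\le\sqrt{7\theta}\,Ns$. By \eqref{freeconv} and \eqref{smooth}, $X$ has $O(Nt)$ eigenvalues within $t$ of $x_0$, for $s\le t\le2Bs$. The constant here does not depend on $B$ or on $\theta\le1$.

\smallskip\noindent\emph{Step 2: the gradient is large.}
Write $\delta P=\sum P'\otimes P''$ and $\cL(T)=-i\sum P''TP'$. Then $\partial_H\Tr f(X)=\Tr(H\cL(f'(X)))$, so $|\nabla F_C|=\|\cL(f'(X))\|_{HS}$. We have $f'=\psi_1-\psi_2$, where $\psi_1,\psi_2$ are probability densities, and $s\psi_1$ and $Bs\psi_2$ are bumps at scales $s$ and $Bs$.

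Take $H$ from Lemma \ref{current} at $x_0$. By \eqref{freeconv} and \eqref{smooth}, for small $\theta$,
\[\Tr\big(H\cL(\psi_1(X))\big)=\Tr(P_H\psi_1(X))=N\rho_{P_H}(x_0)+o(N)+O(\sqrt p/s)\gtrsim N.\]
The matrix $H$ is bounded and $\cL(\psi_1(X))$ has rank $O(Ns)$. Hence $\|\cL(\psi_1(X))\|_{HS}\gtrsim\sqrt{N/s}$. On the other hand, $\|\cL(\psi_2(X))\|_{HS}\lesssim\sqrt{N/(Bs)}$. We fix $B$ so large that
\[|\nabla F_C|^2\ge\kappa_1N/s,\]
with $\kappa_1>0$ independent of $\theta$.

\smallskip\noindent\emph{Step 3: the other two terms are small.}
By \eqref{div} and \eqref{HS},
\[|\Delta F_C|\le N^2\int|\chi_{f'}(z)|\,|\Lambda(\cL(g(z)))|\,d^2z,\]
where $|\chi_{f'}|\lesssim y^2s^{-4}$ on a set of area $O(s^2)$ with $|y|\le s$. The quantity $\Lambda(\cL(g))$ is a fixed quadratic expression in traces $\tr(wg)$ and $\tr w=\tr(w(z-X)g)$. In the free model these traces are bounded and the expression vanishes. Proposition \ref{law} therefore bounds it by $O(\sqrt p\,s/(Ny^2))$. Thus
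\[|\Delta F_C|\lesssim\sqrt p\,N/s\lesssim\sqrt\theta\,\lambda N/s.\]

Finally, $\nabla F_C\cdot\nabla F_{C'}$ is a fixed linear combination of terms $\Tr(f'(X)wf'(X')w')$, with monomials $w,w'$. Let $\mathsf E,\mathsf E'$ be the spectral projections of $X,X'$ for $\supp f$. Since $Ns\ge\sqrt N$, Proposition \ref{dec} bounds each term by
\[O\big(s^{-2}\|\mathsf Ew\mathsf E'\|_{HS}\sqrt{\rank\mathsf E}\,\big)=o(N/s).\]

On the triples that we kept, the integrand of \eqref{Gibbs} is therefore at least
\[\big(\kappa_1-O(\sqrt\theta)-o(1)\big)\lambda N/s.\]
For small $\theta$ this contradicts \eqref{Gibbs}.
\end{proof}

\begin{theorem}\label{threshold}
Suppose that the model is regular on $I$ and that $\eta_N\to0$. Let $\mathcal F_N\subset\D_N$ be closed and contain $\supp\pi_N\times\{D_N\}$ for a spread sequence $\pi_N$, such as those of Example \ref{ex}. If $N\eta_N^2/\log N\to\infty$, then
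\[\sup_{(C,D)\in\mathcal F_N}\ \sup_{x\in J}\left|\frac{M^{C,D}_{\eta_N}(x)}{2N\eta_N}-\rho(x)\right|\to0\quad\text{almost surely}.\]
Otherwise this quantity does not tend to zero even in probability.
\end{theorem}
\begin{proof}
The set $\D_N$ has an $N^{-4}$-net with $e^{O(N\log N)}$ points. Apply Proposition \ref{law} at each of them, with $w=1$ and $p$ a large multiple of $\lambda^2$. For a bump $h$ at scale $\eta_N\ge1/N$, passing to the nearest net point changes $\Tr h(X)$ and $N\tau h(\tilde X)$ by $o(1)$. So almost surely, for large $N$, all pairs in $\D_N$ satisfy
\[\Tr h(X)=N\int h\rho+o(N\eta_N)+O(\lambda),\]
uniformly in the position of the bump. If $N\eta_N\gg\lambda$, we conclude by approximating the indicator of the window from above and from below.

Otherwise $N\eta_N=O(\lambda)$ along a subsequence. On it Theorem \ref{lower} gives a discrepancy of order $N\eta_N$, while $\mu_{C,D_N}$ has density $\rho+o(1)$ by \eqref{freeconv}.
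\end{proof}

\subsubsection{Localization of Eigenvectors}

\begin{theorem}\label{exact}
Suppose that $\mu_c,\mu_d$ have no atoms, and that $P$ is noncomposite and involves both variables. Almost surely, for every real $x$ outside the finite set $\mathcal Z_P$, there is $K<\infty$ such that the following holds for large $N$. For every unit vector $v_0$ with $\eps=\|(X_N-x)v_0\|\le1/K$, there are a real diagonal matrix $C$ and a unit vector $v$ with
\[P(C,d_N)v=xv,\qquad\|C-C_N\|+\|v-v_0\|\le K\eps.\]
\end{theorem}
\begin{proof}
We use Newton's method in the pair $(C,v)$. Write $A=P(C,d_N)-x$, and $A'[T]$ for its derivative in a real diagonal direction $T$. We claim that the following holds for small $\theta>0$. If $\|C-C_N\|\le\theta$, $\|v\|=1$ and $\|Av\|\le\theta$, then every unit vector $u$ with $u^*v\in\R$ satisfies
\begin{equation}\label{dual}
\|Au\|+\sup_{\|T\|\le1}\Re(u^*A'[T]v)\ge\theta.
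\end{equation}
Indeed, suppose $\|Au\|\le\theta$. Then $u$ and $v$ are within $O(\theta/\theta_0)$ of the spectral subspace in Proposition \ref{inj}. The matrix $S=uv^*+vu^*$ has $\|S\|\ge\|Sv\|\ge1$. The supremum in \eqref{dual} equals $\frac12\sum_i|\mathcal K(S)_{ii}|+O(\theta)$, which is at least $\theta_0/2-O(\theta/\theta_0)$. This proves the claim.

The residual $r=Av$ lies in the real hyperplane $\{u:u^*v\in\R\}$, whose normal is $iv$. By \eqref{dual} and separation of convex sets, there are a vector $h$ and a real diagonal $T$, both of norm at most $\|r\|/\theta$, and a real $t$, such that
\[Ah+A'[T]v=-r+itv.\]
Pairing with $v$ gives $t=\Im(r^*h)=O(\|r\|^2)$. Hence the pair $(C+T,(v+h)/\|v+h\|)$ has residual $O(\|r\|^2)$. Start from $(C_N,v_0)$ with $\eps$ small. The iterates stay in the region of the claim and converge quadratically, and the sum of the steps is $O(\eps)$.
\end{proof}

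\begin{theorem}\label{localization}
Suppose that the model is regular on $I$, that $\mu_c,\mu_d$ have no atoms, and that $N^{-1/5}\le\eps_N\to0$. Let $\mathcal M_N$ be the supremum of $|v(i)|^2$ over all indices $i$, all real diagonal $C$ with $\|C-C_N\|\le\eps_N$, and all unit eigenvectors $v$ of $P(C,d_N)$ with eigenvalue in $J$. Then, almost surely,
\[0<\liminf_{N\to\infty}\frac{\mathcal M_N}{\eps_N}\le\limsup_{N\to\infty}\frac{\mathcal M_N}{\eps_N}<\infty.\]
\end{theorem}
\begin{proof}
\emph{Lower bound.} By Bergman's theorem \cite{Ber}, the centralizer of $P$ is $\C[P_0]$ for some $P_0$, which is necessarily noncomposite. The centralizer is closed under adjoints, so $P_0^*$ is an affine function of $P_0$. We may therefore take $P_0$ self-adjoint and $P=h(P_0)$ with $h$ real. By Lemma \ref{current}, $P_0$ involves both variables.

Choose $x\in J\setminus h(\mathcal Z_{P_0})$ that is not a critical value of $h$. Let $\eps=\eps_N/k$, with $k$ a positive integer. By Theorem \ref{threshold}, almost surely for every $k$, the matrix $X_N$ has at least $\rho(x)\eps N$ eigenvalues within $\eps$ of $x$ for large $N$. So for some real root $x'$ of $h-x$, the spectral projection $\mathsf E$ of $P_0(C_N,d_N)$ for an interval of length $O(\eps)$ about $x'$ has $\tr\mathsf E\gtrsim\eps$.

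Pick $i$ with $\mathsf E_{ii}\gtrsim\eps$, and put $v_0=\mathsf Ee_i/\|\mathsf Ee_i\|$. Then $v_0(i)\gtrsim\sqrt\eps$ and $\|(P_0(C_N,d_N)-x')v_0\|\lesssim\eps$. Apply Theorem \ref{exact} to $P_0$. We obtain $C$ with $\|C-C_N\|=O(\eps)$, and a unit eigenvector $v$ of $P(C,d_N)$ with eigenvalue $x$, such that
\[|v(i)|\ge v_0(i)-O(\eps)\gtrsim\sqrt\eps.\]
For $k$ large enough, $\|C-C_N\|\le\eps_N$.

\smallskip\noindent\emph{Upper bound.} We return to the linearization of Section 2 and the matrix model of $(C_N,D_N)$. Let $z\in J+i\eps_N$. The identity \eqref{loop} also holds for $V=e_ie_i^*$, with no last sum, and $\E\Lambda(RV)=0$. Writing $R_{ii}\in M_n(\C)$ for the block of $R$ at site $i$, we get
\[\E\Big[\big(\hat G\beta_z-\phi(R\gamma_2d_N)-(C_N)_{ii}\hat G\gamma_1\big)R_{ii}\Big]=\E\hat G.\]
By \eqref{Schur} and Proposition \ref{law} with $p=N$, the coefficients here are within $O(N^{-1/2}\eps_N^{-1})$ of their free values, off an event of probability $O(e^{-N})$. Since $\|R_{ii}\|\lesssim1/\eps_N$, it follows that
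\[\tilde G\big(\tilde\omega_1-(C_N)_{ii}\gamma_1\big)\E R_{ii}=\tilde G+o(1).\]
So $\E g_{ii}=O(1)$. The entry $g_{ii}$ is $O(\eps_N^{-2})$-Lipschitz in $U$ and in $z$. By \eqref{conc} and a net, almost surely $\max_i\sup_z|g_{ii}(z)|=O(1)$.

Let $v$ be as in the statement, with eigenvalue $x$, and put $z=x+i\eps_N$. Then $\|(z-X_N)v\|\lesssim\eps_N$, and
\[|v(i)|^2\le\|g^*e_i\|^2\,\|(z-X_N)v\|^2\lesssim\frac{|\Im g_{ii}|}{\eps_N}\,\eps_N^2\lesssim\eps_N.\qedhere\]
\end{proof}

\end{document}
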